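# Asymptotically Tight Bounds for Target Set Selection in Connected Graphs with Small Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

An idea that starts with a few people may end up reaching a whole population. In the threshold model the population is a (directed) graph on $n$ vertices, and a vertex $v$ turns *active* as soon as it has $t(v)$ active (in-)neighbors. An initial set that makes everyone active is a *perfect target set*. Ackerman, Ben-Zwi and Wolfovitz [1] proved that there is always one of size at most $\sum_v t(v)/(\deg_{\rm in}(v)+1)$. For connected undirected graphs with thresholds $\lceil\rho\deg(v)\rceil$, Garbe, McDowell and Mycroft [7] proved that one vertex, or fewer than $2\rho n$ vertices, suffice.

We show that if $0<\rho<2^{-12}$, then every connected undirected graph with thresholds $t(v)\le 1+\rho\deg(v)$ has a perfect target set of size at most $1+\rho(n-1)/(1-8\rho^{1/4})$. The coefficient of $n$ is asymptotically optimal as $\rho\to0$. For small $\rho$ and $n\gg1/\rho$ this essentially halves the bound of [7] and answers a question raised there. For a constant threshold $r\ge2$ in connected graphs of large minimum degree $d$, it lowers the bound $rn/(d+1)$ that follows from [1] to $1+(r-1+o(1))n/d$. We also strengthen the bound of [1] term by term for all digraphs, and deduce that the bound of [7] holds in strongly connected digraphs. There, unlike in the undirected case, the constant 2 is best possible as $\rho\to0$ even for arbitrarily large $n$.

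## 1 Introduction

People often adopt a product or an opinion only after enough of their acquaintances have done so. A campaign can exploit this by convincing a few individuals directly and leaving the rest to social influence. It is then natural to ask how many individuals must be convinced in the worst case, and how much is saved when the network is connected.

Formally, let $G=(V,E)$ be a directed graph on $n$ vertices, in which every vertex $v$ has a positive integer *threshold* $t(v)$. An undirected edge is regarded as two opposite directed edges. At first only the vertices of a set $S$, the *seeds*, are active. In every round, each vertex $v$ with at least $t(v)$ active in-neighbors becomes active, and it stays active from then on. We write $\mathsf{Active}[S]$ for the set of vertices that are eventually active, and call $S$ a *perfect target set* if $\mathsf{Active}[S]=V$.

**Minimum Perfect Target Set:**

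**Input:** A digraph $G=(V,E)$ with thresholds $t$.

**Problem:** Find a perfect target set of the least possible size, denoted $h(G,t)$.

Using a random permutation of the vertices, Ackerman, Ben-Zwi and Wolfovitz [1] showed that

$$h(G,t)\le\sum_{v\in V}\frac{t(v)}{\deg_{\rm in}(v)+1}.\tag{1}$$

Reichman [10] obtained this independently for constant thresholds in undirected graphs, and Cordasco et al. [5] sharpened it for undirected graphs that have leaves of threshold 1. Disjoint cliques attain (1), which suggests looking for better bounds under connectivity.

Much of the work in this direction concerns *proportional thresholds*, $t(v)=\lceil\rho\deg_{\rm in}(v)\rceil$. For connected undirected graphs, Chang [2] proved that $h(G,t)=1$ or $h(G,t)<5.83\rho n$. Chang and Lyuu [3] reduced the constant to 4.92, and gave an $O(\lceil\rho n\rceil)$ bound for strongly connected digraphs. Gentner and Rautenbach [8] reached $2+o(1)$ for graphs of girth at least five, as $\rho\to0$, and 1 for trees. The exact worst case for trees was recently found by Choi and McDevitt [4].

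The best general result we know of is due to Garbe, McDowell and Mycroft [7]. They obtained the constant 2 for all connected undirected graphs, and $1+o(1)$ for girth at least five. The clique on $\lfloor1/\rho\rfloor+2$ vertices shows that 2 is optimal, but this is a small graph. They therefore asked whether, for small $\rho$, all sufficiently large connected graphs have perfect target sets of size close to $\rho n$ [7, Question 3.2]. They also asked whether girth five can be relaxed to girth four.

Our main contribution answers both questions. Let $0<\rho<2^{-12}$, and let $G$ be a connected undirected graph with arbitrary thresholds $t(v)\le1+\rho\deg(v)$. We prove that

$$h(G,t)\le 1+\frac{\rho\,(n-1)}{1-8\rho^{1/4}}.$$

Thus, for every $\eta>0$ we get $h(G,t)<(1+\eta)\rho n$ once $\rho$ is small enough and $n\ge2/(\eta\rho)$. The clique above shows that the lower limit on $n$ must depend on $\rho$. If $G$ is also triangle-free and $h(G,t)>1$, no such limit is needed. The new bound is below $2\rho n$ when $\rho<2^{-16}$ and $n$ is large. For connected $d$-regular graphs with a constant threshold $r\ge2$, its ratio to (1) tends to the optimal value $(r-1)/r$ as $d$ and $n/d$ grow. It does not apply to majority thresholds.

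Our second contribution is a term-by-term strengthening of (1) that holds for all digraphs and thresholds. It yields a short proof of the $2\rho n$ bound of [7], for every $\rho$, and extends that bound to strongly connected digraphs. We also construct arbitrarily large strongly connected digraphs that need $(2-O(\sqrt\rho))\rho n$ seeds. So for large networks and small $\rho$, the right constant is 1 in the undirected case and 2 in the directed case.

**Organization.** Section 2 deals with directed graphs, and Section 3 contains the main theorem. Graphs are finite and have no loops or parallel edges, although a digraph may contain opposite edges. A vertex is *light* if its threshold is 1, and *heavy* otherwise. Treating these two kinds separately goes back to Chang [2]. Induced subgraphs keep the original thresholds. In an undirected graph, $\deg_X(v)$ is the number of neighbors of $v$ in $X$, and $e(X,Y)$ is the number of edges between disjoint sets $X$ and $Y$.

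## 2 Bounds for Directed Graphs

In (1) every vertex $v$ is charged $w(v)=t(v)/(\deg_{\rm in}(v)+1)$. We show that a vertex may instead be charged the rate of any single vertex that activates it. As in [1], we take a random permutation, but we use it to order groups of vertices.

**Theorem 2.1.** *For every digraph $G$ with thresholds $t$,*

$$h(G,t)\le\sum_{x\in V}\min\{w(v) : x\in\mathsf{Active}[\{v\}]\}.$$

*Proof.* Sort $V$ by non-decreasing $w$, and let $o(x)$ be the first vertex $v$ in this list with $x\in\mathsf{Active}[\{v\}]$. Every vertex activates itself, and a vertex that activates $o(x)$ also activates $x$. Hence $o(o(x))=o(x)$. The nonempty sets $U_v=\{x:o(x)=v\}$ therefore partition $V$ into groups, where $U_v$ contains its *leader* $v$ and is activated by it.

Take a uniformly random permutation of $V$, and order the groups by their earliest members. Let $S$ consist of the leaders $v$ that have fewer than $t(v)$ in-neighbors in earlier groups. By induction along this order, $S$ activates all the groups.

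Suppose that $v\in S$, and let $x$ be the earliest member of $U_v$. All the vertices that precede $x$ lie in earlier groups. So $x$ is among the first $t(v)$ elements of the set formed by $x$, $v$ and the in-neighbors of $v$. This set has at least $\deg_{\rm in}(v)+1$ elements, so for a fixed $x\in U_v$ this event has probability at most $w(v)$. Consequently $\Pr[v\in S]\le|U_v|\,w(v)$, and $\mathbb E[|S|]\le\sum_x w(o(x))$. ∎

**Corollary 2.2.** *Let $0<\rho\le1$, and let $G$ be a strongly connected digraph with $n\ge2$ and $t(v)=\lceil\rho\deg_{\rm in}(v)\rceil$. Then $h(G,t)=1$ or $h(G,t)<2\rho n$.*

*Proof.* If all vertices are light, one seed suffices. Otherwise, for each $x$ take a path from a heavy vertex to $x$. The last heavy vertex $v$ on this path activates $x$. Since $t(v)\le2(t(v)-1)<2\rho\deg_{\rm in}(v)$, we have $w(v)<2\rho$. Now apply Theorem 2.1. ∎

The constant 2 is needed even for large digraphs.

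**Theorem 2.3.** *For every $0<\rho\le1/10$ there are arbitrarily large strongly connected digraphs with $t(v)=\lceil\rho\deg_{\rm in}(v)\rceil$ and $h(G,t)\ge(2-O(\sqrt\rho))\rho n$.*

*Proof.* Let $d=\lfloor1/\rho\rfloor+1$ and $s=\lceil\sqrt d\,\rceil$. A *gadget* consists of a complete digraph on a set $Q$ of $d+s$ vertices and a directed path $x_1,\dots,x_{s+1}$. Split $Q$ into nonempty parts $Q_1,\dots,Q_{s+1}$ of size at most $s$. Add all edges from $Q\setminus Q_i$ to $x_i$, and one edge from $x_{s+1}$ into $Q$.

Arrange $m\ge2$ gadgets cyclically, with one edge from the set $Q$ of each gadget to the vertex $x_1$ of the next. This digraph is strongly connected. Its in-degrees lie in $[d,d+s]\subseteq(1/\rho,2/\rho]$, so all thresholds are 2.

Suppose that a gadget contains a single seed $y$. If $y\in Q_i$, let $Z=(Q\setminus\{y\})\cup\{x_i,\dots,x_{s+1}\}$. If $y$ is on the path, let $Z$ be the rest of the gadget. In both cases each vertex of $Z$ has at most one in-neighbor outside $Z$, so no vertex of $Z$ is ever activated. Hence every gadget needs two seeds, and $h(G,t)\ge2n/(d+2s+1)$. ∎

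## 3 Bounds for Connected Undirected Graphs

From now on all graphs are undirected.

**Theorem 3.1.** *Let $0<\rho<2^{-12}$, and let $G$ be a connected graph with $t(v)\le1+\rho\deg(v)$ for every $v\in V$. Then*

$$h(G,t)\le1+\frac{\rho\,(n-1)}{1-8\rho^{1/4}}.$$

*If, in addition, $G$ is triangle-free, then $h(G,t)=1$ or $h(G,t)\le\rho n/(1-8\rho^{1/4})$. For fixed rational $\rho$, perfect target sets within these bounds can be found in polynomial time.*

Proportional thresholds satisfy the hypothesis. So does a constant threshold $r$ in a graph of large minimum degree $d$, with $\rho=(r-1)/d$.

**Corollary 3.2.** *Let $G$ be a connected graph with $n\ge2$ and $t(v)=\lceil\rho\deg(v)\rceil$. Then $h(G,t)\le1+(1+O(\rho^{1/4}))\rho n$ as $\rho\to0$.*

**Corollary 3.3.** *Fix $r\ge2$, and let $G$ be a connected graph of minimum degree $d$ in which all thresholds are $r$. Then $h(G,t)\le1+(r-1+o(1))n/d$ as $d\to\infty$.*

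**Remark:** Both corollaries are asymptotically tight. With proportional thresholds, a clique needs $\lceil\rho(n-1)\rceil$ seeds. For a constant threshold $r\le d$, link many copies of $K_{d+1}$ in a chain by vertex-disjoint edges. Every vertex has at most one neighbor outside its clique, so each clique needs $r-1$ seeds. Some error term is unavoidable: by [7, Proposition 3.1], there are arbitrarily small $\rho$ for which the coefficient of $n$ must exceed $\rho$. We do not know the true order of this error.

For the proof of Theorem 3.1, set

$$K=1/\rho,\qquad \varepsilon=\tfrac83\rho^{1/4},\qquad k=(1-3\varepsilon)K,\qquad M=\varepsilon^{-3}.$$

Then

$$\varepsilon<1/3,\qquad M>1,\qquad \varepsilon K=(8/3)^4M\ge50M,\tag{2}$$

and the first bound of the theorem reads $1+(n-1)/k$.

Call $(G,t)$ *admissible* if $G$ is connected and $\deg(v)\ge(t(v)-1)K$ for all $v$. A set $A$ is *closed* if $\mathsf{Active}[A]=A$, that is, if $\deg_A(v)\le t(v)-1$ for all $v\notin A$. The empty set is closed. If $G$ is connected and $A\ne\emptyset,V$ is closed, then some vertex outside $A$ has a neighbor in $A$, and this vertex is heavy.

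Given a closed set $R$, a nonempty set $S\subseteq V\setminus R$ is *profitable* if

$$|\mathsf{Active}[R\cup S]\setminus R|\ge k|S|.$$

A profitable set allows us to proceed by induction. This idea is used with a single seed in [7, Claim 2.2]. We will show that when there is no profitable set, the graph contains the following dense structure.

A *block* is a nonempty set $Q$ of vertices with a common threshold $g\ge2$, such that

$$|Q|<gk\qquad\text{and}\qquad\deg_Q(v)\ge(g-1)(k+1)\ \text{ for every }v\in Q.$$

We then show that a block can be replaced by a smaller set of light vertices at the cost of $g-1$ seeds. Connectivity supplies the $g$-th active vertex.

### 3.1 Finding an almost isolated set

**Lemma 3.4.** *Let $(G,t)$ be admissible, and let $R$ be a closed set such that $V\setminus R$ contains a heavy vertex. If there is no profitable set, then there is a set $B\subseteq V\setminus R$ such that*

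*(a) $|B|<k/\varepsilon$;*

*(b) $B$ contains more than $\varepsilon K$ heavy vertices;*

*(c) $e(X,V\setminus X)\le K/\varepsilon^2$ for every $X\subseteq B$ that is closed in $G[B]$.*

*Proof.* For a closed set $A$ define the potential

$$\Phi(A)=|A|+(1-\varepsilon)\sum_{u\notin A,\ u\text{ heavy}}\frac{\deg_A(u)}{t(u)-1}.$$

Each vertex outside $A$ contributes at most $1-\varepsilon$. Start with $A=R$. As long as $A\neq V$, choose a seed $s\notin A$ of maximum threshold and replace $A$ by $\mathsf{Active}[A\cup\{s\}]$. Every chosen seed is heavy. The potential grows by at most $|V\setminus R|$ in total, and the set of chosen seeds is not profitable. So in some step the potential grows by less than $k$.

Fix such a step, and let $A$ be the set before it. Put $T=t(s)$, $B=\mathsf{Active}[A\cup\{s\}]\setminus A$ and $W=V\setminus(A\cup B)$. Let $L$ and $H$ be the sets of light and heavy vertices in $B$. All thresholds outside $A$ are at most $T$, and light vertices of $W$ have no neighbors in $B$. Therefore

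$$|L|+\varepsilon|H|+\frac{1-\varepsilon}{T-1}\,e(B,W)<k.\tag{3}$$

This gives (a), and also $e(B,W)<(T-1)K$.

The seed $s$ has at least $(T-1)(K-1)$ neighbors outside $A$, so $|L|+e(B,W)\ge(T-1)(K-1)-|H|$. Since $(1-\varepsilon)/(T-1)<1$, substituting into (3) yields

$$|H|\left(\frac{1-\varepsilon}{T-1}-\varepsilon\right)>(1-\varepsilon)(K-1)-k>2\varepsilon K-1>\varepsilon K.$$

The factor in parentheses is less than 1, which gives (b). It must also be positive, so $T-1<1/\varepsilon-1$.

Finally, let $X$ be closed in $G[B]$. Then $e(X,A)\le(T-1)|X|$ and $e(X,B\setminus X)\le(T-1)|B\setminus X|$. Adding the edges to $W$, we get

$$e(X,V\setminus X)\le(T-1)(|B|+K)\le\left(\frac1\varepsilon-1\right)\left(\frac1\varepsilon+1\right)K\le \frac K{\varepsilon^2}.$$

This proves (c). ∎

### 3.2 Finding a block

The set $B$ may contain vertices of many different thresholds. We single out one threshold by sampling seeds at random, using the following estimate.

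**Lemma 3.5.** *Let $\tau,g$ be integers with $2\le\tau\le g-1$, and let $(\tau-1)/g\le p\le 1$. Then $\Pr[\mathrm{Bin}(g-1,p)\ge\tau]\ge1/18$.*

*Proof.* By monotonicity we may take $p=(\tau-1)/g$. When the mean of a binomial distribution is an integer, it is also a median [9]. Hence $\Pr[\mathrm{Bin}(g,p)\ge\tau-1]\ge1/2$. Omitting one trial, we see that $Y\sim\mathrm{Bin}(g-1,p)$ satisfies $\Pr[Y\ge\tau-2]\ge1/2$.

Let $b_j=\Pr[Y=j]$. Since $p/(1-p)=(\tau-1)/(g-\tau+1)$,

$$\frac{b_{\tau-1}}{b_{\tau-2}}=1,\qquad\frac{b_\tau}{b_{\tau-1}}=\frac{g-\tau}{g-\tau+1}\cdot\frac{\tau-1}{\tau}\ge\frac14.$$

Thus $1/2\le8b_\tau+\Pr[Y\ge\tau]\le9\Pr[Y\ge\tau]$. ∎

**Lemma 3.6.** *Under the assumptions of Lemma 3.4, including the absence of a profitable set, $V\setminus R$ contains a block.*

*Proof.* Let $B$ be the set given by Lemma 3.4. For $X\subseteq B$, let $\langle X\rangle$ be the set that $X$ activates in $G[B]$, and call $X$ *stable* if $\langle X\rangle=X$. Every $v\in B$ has fewer than $k$ light neighbors in $B$, since otherwise $\{v\}$ would be profitable.

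*Step 1: a minimal stable set.* Suppose that a stable set $X$ has at most $\varepsilon K$ heavy vertices. Each of them has at least $K-k-\varepsilon K=2\varepsilon K$ neighbors in $V\setminus X$. By (c), $X$ then has at most $M$ heavy vertices.

Let $C$ be an inclusion-minimal stable set with more than $\varepsilon K$ heavy vertices. It exists by (b). Put $g=\lfloor|C|/k\rfloor+1$. Then, using (a),

$$(g-1)k\le|C|<gk\qquad\text{and}\qquad g-1<1/\varepsilon.$$

If $X\subseteq C$, then $\langle X\rangle$ is a stable subset of $C$. If moreover $|X|\le g-1$, then $\langle X\rangle\ne C$, since otherwise $X$ would be profitable. By the minimality of $C$,

$$\langle X\rangle\text{ has at most }M\text{ heavy vertices whenever }X\subseteq C\text{ and }|X|\le g-1.\tag{4}$$

*Step 2: all but $21M$ heavy vertices of $C$ have threshold $g$.* Call a heavy vertex of $C$ *typical* if it has at most $\varepsilon K$ neighbors in $V\setminus C$. By (c), at most $M$ heavy vertices of $C$ are not typical. A typical vertex $v$ satisfies

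$$\deg_C(v)\ge(t(v)-1)(1-\varepsilon)K=(t(v)-1)(k+2\varepsilon K).\tag{5}$$

As $|C|<gk$, it follows that $t(v)\le g$ and $\deg_C(v)/|C|\ge(t(v)-1)/g$. Typical vertices exist by (2), so $g\ge2$.

Draw $g-1$ vertices of $C$ independently and uniformly, and let $X$ be the set of vertices drawn. The probability that some vertex is drawn twice is at most

$$\frac{(g-1)^2}{2|C|}\le\frac{M}{2K}\le\frac{\varepsilon}{100}<\frac1{300}.$$

By Lemma 3.5, each typical vertex of threshold at most $g-1$ belongs to $\langle X\rangle$ with probability at least $1/18-1/300>1/20$. By (4) and linearity of expectation, there are at most $20M$ such vertices.

Let $P$ be the set of typical vertices of threshold $g$. At most $21M$ heavy vertices of $C$ lie outside $P$, so $|P|>29M$ by (2).

*Step 3: few vertices of $P$ have many light neighbors.* Let $v\in P$ and $X=\langle\{v\}\rangle$. By (2), (4) and (5), the number of neighbors that a vertex of $X\cap P$ has in $P\setminus X$ is at least

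$$(g-1)(k+2\varepsilon K)-k-21M-M\ge(g-1)\varepsilon K.$$

On the other hand, each vertex of $P\setminus X$ has at most $g-1$ neighbors in $X$. Hence

$$|\langle\{v\}\rangle\cap P|\le\frac{|P|}{\varepsilon K}\le\varepsilon^{-2}.\tag{6}$$

Call $v\in P$ *exceptional* if it has more than $(g-1)\varepsilon K$ light neighbors in $C$. Suppose that more than $4M$ vertices are exceptional, and let $q=\lceil3/\varepsilon\rceil\le4/\varepsilon$. By (6), we can choose exceptional vertices $v_1,\dots,v_q$ one by one so that $v_j\notin\langle\{v_i\}\rangle$ whenever $i<j$.

The set $\langle\{v_i\}\rangle$ contains all the light neighbors of $v_i$ in $C$, and at most $g-1$ neighbors of $v_j$. So $v_i$ and $v_j$ share at most $g-1$ light neighbors in $C$. By inclusion–exclusion and (2),

$$|C|\ge q(g-1)\varepsilon K-\binom q2(g-1)\ge(g-1)\left(3K-\frac8{\varepsilon^2}\right)\ge2(g-1)K\ge gK.$$

This contradicts $|C|<gk$. Thus at most $4M$ vertices are exceptional.

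*Step 4: the block.* Let $Q$ be the set of non-exceptional vertices of $P$. Then $0<|Q|<gk$, and at most $25M$ heavy vertices of $C$ lie outside $Q$. By (5) and (2), every $v\in Q$ satisfies

$$\deg_Q(v)\ge(g-1)(k+2\varepsilon K)-(g-1)\varepsilon K-25M\ge(g-1)(k+1).$$

So $Q$ is a block. ∎

### 3.3 Removing a block

**Lemma 3.7.** *Let $Q$ be a block with threshold $g$. Then $G[Q]$ contains a triangle, and any $g$ vertices of $Q$ activate $Q$.*

*Proof.* Let $\delta=(g-1)(k+1)$. Since $2\delta\ge g(k+1)>|Q|$, any two adjacent vertices of $Q$ have a common neighbor in $Q$.

Let $X$ be the set that some $g$ vertices activate in $G[Q]$, and let $x=|X|\ge g$. Counting the edges between $X$ and $Q\setminus X$ gives $x(\delta-x+1)\le(g-1)(|Q|-x)$. Therefore

$$x\delta-x(x-g)\le(g-1)|Q|<g\delta.$$

This says that $(x-g)(\delta-x)<0$, so $x>\delta$. A vertex of $Q\setminus X$ would have at most $(g-1)+(|Q|-x-1)<g(k+1)-\delta\le\delta$ neighbors in $Q$. Hence $X=Q$. ∎

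**Note:** The second assertion is a special case of a minimum degree condition of Wesolek [11, Section 2]; see also Freund, Poloczek and Reichman [6]. We included the proof for completeness.

Contracting a block to a single light vertex could destroy admissibility, since an outside vertex may have most of its neighbors in the block. We therefore lower the thresholds of such vertices. To justify this, we place the seeds of the block next to the first of its outside neighbors to become active.

**Lemma 3.8.** *Let $(G,t)$ be admissible, let $R\subseteq V$ be nonempty, and let $Q\subseteq V\setminus R$ be a block with threshold $c+1$. Then there is an admissible pair $(G',t')$ on $n-\lceil ck\rceil$ vertices, including those of $R$, with the following property. If $R\cup S'$ is a perfect target set of $(G',t')$, then $(G,t)$ has a perfect target set $R\cup S$ with $|S|\le|S'|+c$.*

*Proof.* Let $\sigma=|Q|-\lceil ck\rceil$. Since $|Q|\ge c(k+1)+1$, we have $\sigma\ge1$. For $z\in V\setminus Q$ put

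$$\mu(z)=\deg_Q(z),\qquad\ell(z)=\max\{0,\mu(z)-\sigma\},\qquad j(z)=\min\{c,\ell(z)\}.$$

To obtain $G'$, replace $Q$ by a clique $Q'$ of $\sigma$ light vertices, and join each $z\in V\setminus Q$ to $\mu(z)-\ell(z)=\min\{\mu(z),\sigma\}$ of them. Set $t'(z)=\max\{1,t(z)-j(z)\}$.

The graph $G'$ is connected, since $Q'$ is a clique with the same outside neighbors as $Q$. The degree of $z$ drops by $\ell(z)\le\lceil ck\rceil\le c(k+1)\le cK$, and so $\ell(z)\le j(z)K$. Hence $(G',t')$ is admissible.

For each $z\in V\setminus Q$ with $\mu(z)>0$ we define a set $S_z\subseteq Q$ of size $c$. Pick a neighbor $y\in Q$ of $z$, and let $S_z$ consist of $c$ neighbors of $y$ in $Q$. If $\mu(z)>\sigma$, choose them to be neighbors of $z$ as well. This is possible because the number of common neighbors of $y$ and $z$ in $Q$ is then at least

$$c(k+1)+(\sigma+1)-|Q|=ck+c+1-\lceil ck\rceil>c.$$

In either case $z$ has at least $j(z)$ neighbors in $S_z$. Moreover, $S_z\cup\{z\}$ activates $y$, and then all of $Q$ by Lemma 3.7.

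Now let $R\cup S'$ be a perfect target set of $(G',t')$. List the vertices of $G'$ in order of activation, so that each $v\notin R\cup S'$ has at least $t'(v)$ earlier neighbors. We first find a set $S\supseteq S'\setminus Q'$ of size at most $|S'|+c$ such that $R\cup S$ activates $Q$ in $G$.

If $S'$ meets $Q'$, let $S$ consist of $S'\setminus Q'$ and any $c+1$ vertices of $Q$, and apply Lemma 3.7.

Otherwise, let $z$ be the first vertex of $V\setminus Q$ in the list with $\mu(z)>0$, and let $S=S'\cup S_z$. No vertex of $Q'$ precedes $z$, because the first vertex of $Q'$ needs an earlier neighbor. The vertices that precede $z$ thus have the same neighbors and thresholds in both graphs, and $R\cup S$ activates them in $G$. The vertex $z$ either lies in $R\cup S'$, or has at least $t'(z)+j(z)\ge t(z)$ neighbors among these vertices and $S_z$. So $z$ is activated, and then $Q$ is too.

It remains to see that $R\cup S$ activates each $v\in V\setminus Q$. We use induction along the list. If $v\notin R\cup S'$, then $v$ has at least $t'(v)-(\mu(v)-\ell(v))$ earlier neighbors in $V\setminus Q$, and $\mu(v)$ neighbors in $Q$. All of these become active, and their number is at least $t'(v)+\ell(v)\ge t(v)$. ∎

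### 3.4 Proof of Theorem 3.1

We prove the following stronger statement by induction on $|V\setminus R|$.

> For every admissible $(G,t)$ and every nonempty $R\subseteq V$, there is a set $S$ with $|S|\le|V\setminus R|/k$ such that $R\cup S$ is a perfect target set.

The case $R=V$ is trivial. If $R$ is not closed, apply the induction hypothesis to $\mathsf{Active}[R]$. So let $R\ne V$ be closed, in which case $V\setminus R$ contains a heavy vertex.

Suppose first that there is a profitable set $S_0$. Apply the induction hypothesis to $R_1=\mathsf{Active}[R\cup S_0]$, and add $S_0$ to the resulting set. The total size is at most $|R_1\setminus R|/k+|V\setminus R_1|/k=|V\setminus R|/k$.

Otherwise, by Lemma 3.6, $V\setminus R$ contains a block, say with threshold $c+1$. Apply the induction hypothesis to the pair $(G',t')$ of Lemma 3.8, with the same $R$. That lemma then gives a suitable set $S$ with

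$$|S|\le\frac{|V\setminus R|-\lceil ck\rceil}{k}+c\le\frac{|V\setminus R|}{k}.$$

This completes the induction. Taking $R$ to be a single vertex gives $h(G,t)\le1+(n-1)/k$.

Now let $G$ be triangle-free. If all its vertices are light, then $h(G,t)=1$. Otherwise consider $R=\emptyset$. By Lemma 3.7 there is no block, so by Lemma 3.6 there is a profitable set $S_0$. Applying the statement above to $\mathsf{Active}[S_0]$ gives $h(G,t)\le n/k$.

Finally, the proof is constructive. The induction has at most $n$ steps. The profitable set or block needed in a step is either the set of greedy seeds from Lemma 3.4 or a subset of $B$. For fixed $\rho$ the size of $B$ is bounded, so its subsets can be searched exhaustively. The transformations in Lemma 3.8 take polynomial time. ∎
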